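# MATROID INTERSECTION WITH ANY NUMBER OF PRIORITY CONSTRAINTS USING $\tilde O(n^{5/3})$ RANK QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Two matroids on an $n$-element set $E$ and subsets $A_1,\dots,A_k$ of $E$ are given. We seek a common independent set $I$ that lexicographically maximizes $(|I\cap A_1|,\dots,|I\cap A_k|)$. Kamiyama (2013) studied the case $k=2$, $A_2=E$, and the subquadratic query bounds available from later work grow linearly with $k$. We give a randomized polynomial-time algorithm that solves the problem for every $k$, with probability at least $1-1/n$, using $\tilde O(n^{5/3})$ queries to the rank oracles. The same bound holds for maximum-weight matroid intersection with arbitrary integer weights. The bound counts queries only; the remaining computation is polynomial in the input size.

**Keywords:** Discrete optimization, matroid intersection, rank-maximal matching, query complexity

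## 1. Introduction

Suppose that the edges of a bipartite graph are divided into priority classes. A matching is rank-maximal if it uses as many edges of the first class as possible, then as many of the second class as possible, and so on. Exponentially large weights turn this into a maximum-weight matching problem. Irving, Kavitha, Mehlhorn, Michail and Paluch [11] showed how to avoid such weights by treating the classes one at a time.

We study the corresponding problem for two matroids on an $n$-element set $E$, with priority sets $A_1,\dots,A_k$ that may overlap. Let $r$ be the smaller of the two ranks, and let $\tilde O$ hide factors polynomial in $\log n$. For $k=2$ and $A_2=E$, Kamiyama [12] proved an augmentability theorem. It yields an $O(\gamma T)$-time algorithm, where $\gamma$ is the size of the solution and $T$ is the time needed to build an exchange graph. He asked for an extension to more classes.

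Huang, Kakimura and Kamiyama [10] gave such an extension by reducing the case of $k$ disjoint classes to $k$ unweighted instances. Chakrabarty, Lee, Sidford, Singla and Wong [2] solve an unweighted instance with $\tilde O(n\sqrt r)$ rank queries, and even at this cost per instance the total is $\tilde O(kn\sqrt r)$. For integer weights bounded by $W$, Tu [19] uses $\tilde O(nr^{3/4}\log W)$ rank queries, and Ene and Nguyen [4] use $\tilde O(nr\log W)$ queries to the weaker independence oracle. Encoding priorities by weights makes $\log W$ grow at least linearly with $k$. So none of these bounds is subquadratic when $r=\Theta(n)$ and $k\ge\sqrt n$. Tu [19] raised the question of removing the dependence on $W$.

Our purpose is to obtain a subquadratic number of rank queries that depends on neither $k$ nor $W$. We prove that a randomized polynomial-time algorithm solves both problems with $\tilde O(n^{5/3})$ rank queries, with probability at least $1-1/n$ (Theorem 5.2). For $r=\Theta(n)$, this is a polynomial improvement on the above bounds once $k\ge n^{1/6+\varepsilon}$. For small $k$ or small $r$, the earlier bounds can be better.

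A scaling algorithm normally works on all elements at every scale. We subtract potentials from the weights so that only $\tilde O(n)$ nonzero weights remain over all scales together. To handle each of them locally, we keep $h$ bases of each matroid and let the two families disagree slightly at every element. A set whose disagreement cannot be spread out, or whose prices move too far, is separated and treated recursively. After $\tilde O(nh^2)$ queries only $\tilde O(n/h)$ augmentations remain, and each costs $\tilde O(n)$ queries.

Several ingredients come from earlier work. We use weight splitting and scaling [6, 7], the fixing of constraints with large dual values [18], push-relabel [8], and binary search for exchanges [2, 14]. Giving every element a small absorbing capacity, trimming, and rebalancing on geometric levels are ideas from local flow algorithms and expander pruning [9, 13, 16]. Low-congestion spanning trees [1, 15] and dynamic closest pairs [5] are used as black boxes.

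Section 2 fixes notation, and Section 3 reviews weighted matroid intersection. Section 4 develops local operations on families of bases. Section 5 contains the main results, and Section 6 lists open questions.

## 2. Preliminaries

We refer to [17] for basic matroid theory. We write $X+e$ for $X\cup\{e\}$, $X-e$ for $X\setminus\{e\}$, $a(X)$ for $\sum_{e\in X}a(e)$, and $z^+$ for $\max\{z,0\}$. A **query** returns the rank of a set in one of the two input matroids $\mathbf M_1,\mathbf M_2$. We assume that $n$ exceeds a suitable constant.

Given $A_1,\dots,A_k\subseteq E$, the **$k$-priority problem** asks for a common independent set $I$ that lexicographically maximizes $(|I\cap A_1|,\dots,|I\cap A_k|)$.

For a vector $a$ of **prices**, a base $B$ is **$a$-optimal** if it maximizes $a(B)$. For $e\in B$, let $D(B,e)$ consist of $e$ and all $f\notin B$ such that $B-e+f$ is a base. The **gain** of $B$ at $e$ is
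$$g_a(B,e):=\max\{a(f)-a(e)\mid f\in D(B,e)\},$$
and a maximizer $f$ is a **best replacement**. For $e\notin B$ the gain is $0$. For any base $B'$ there is a bijection $\sigma:B\setminus B'\to B'\setminus B$ with $\sigma(e)\in D(B,e)$ [17, Chapter 39]. Hence
$$a(B')-a(B)\le\sum_e g_a(B,e).\tag{2.1}$$
In particular, $B$ is $a$-optimal if and only if all its gains vanish.

Every matroid in our algorithm is stored as a direct sum of minors of an input matroid or its dual. The ground sets of the summands are its **classes**. The rank of a subset of one class costs $O(1)$ queries.

To **split** a class $C$ at $C'\subseteq C$ is to replace its summand $\mathbf N$ by $(\mathbf N|C')\oplus(\mathbf N/C')$. If all prices in $C'$ exceed all prices in $C\setminus C'$, then by the greedy algorithm this does not change the family of optimal bases. To **split at jumps larger than $\eta$**, we sort each class by price and split it wherever consecutive prices differ by more than $\eta$, with the higher prices in $C'$. For $\eta=0$, the bases of the resulting matroid are exactly the optimal bases.

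Exchanges stay within a class and can be found by binary search [2, 14, 19]. Indeed, a set $X$ disjoint from $B$ contains a replacement for $e\in B$ exactly when $(B-e)\cup X$ is spanning. A set $X\subseteq B$ contains an element that $f\notin B$ can replace exactly when $(B\setminus X)+f$ is independent. So the first exchange partner of an element in any ordered list is found with $O(\log n)$ queries.

**Lemma 2.1.** *Exchanging an element for a best replacement increases no gain. Lowering the price of $e$ by one increases the gain at $e$ by at most one, and increases no other gain.*

*Proof.* The second statement is immediate. For the first, let $B'=B-e+f$, where $f\ne e$ is a best replacement. Since $D(B',f)=D(B,e)$, the gain of $B'$ at $f$ is $0$.

Let $e'\in B-e$. If $f\notin D(B,e')$, then $B-e'$ and $B'-e'$ have the same span, so $D(B',e')=D(B,e')$. Suppose that $f\in D(B,e')$. An element spanned by both $B-e$ and $B-e'$ is spanned by $B-e-e'$. Thus $D(B',e')\subseteq D(B,e')\cup D(B,e)$. No price in $D(B,e)$ exceeds $a(f)$, so the gain at $e'$ does not increase. □

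Consequently, if all positive gains of $B$ occur in a set $Z$, we can **repair** $B$ by scanning $Z$ once and making a best replacement wherever the gain is positive. This gives an optimal base with $O(|Z|\log n)$ queries. The number of exchanges is at most the initial number of positive gains. Applying this to a matroid and to its dual gives the next lemma.

**Lemma 2.2.** *If the prices on $Z$ are lowered, an optimal base can be updated to an optimal base without losing an element outside $Z$. If they are raised, it can be updated without gaining an element outside $Z$. Either update takes $O(|Z|\log n)$ queries.*

We also need the following consequence of Räcke's method [15] and low-stretch spanning trees [3].

**Theorem 2.1** ([1, Section 4.5], with unit capacities). *For a multigraph with at most $n$ edges, one can compute in polynomial time a distribution on polynomially many spanning forests with the following property. For every edge $f$, the expected number of fundamental cycles containing $f$ is $\tilde O(1)$.*

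## 3. Weighted Matroid Intersection Problems

The $k$-priority problem is the maximum-weight common independent set problem for
$$w:=\sum_{j=1}^k(n+1)^{k-j}\mathbf 1_{A_j}.\tag{3.1}$$
From now on $w$ is an arbitrary integer vector.

Add $r$ new elements of weight zero to both matroids as coloops, and truncate both matroids to rank $r$. The new elements form a common base, and it suffices to find a maximum-weight common base. A query to a new matroid costs one original query, and the ground set at most doubles. We therefore regard the new instance as the input and keep the symbols $E,n,\mathbf M_1,\mathbf M_2$.

Let $\mathbf N_1:=\mathbf M_1$, and let $\mathbf N_2$ be the dual of $\mathbf M_2$. Suppose that $a_1-a_2=w$ and that $B_i$ is an $a_i$-optimal base of $\mathbf N_i$ for $i=1,2$. If $B_1\cap B_2=\emptyset$, then $B_2=E\setminus B_1$. In this case $B_1$ is a maximum-weight common base, because $w(B)=a_1(B)+a_2(E\setminus B)-a_2(E)$ for every $B$.

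Otherwise, form a directed graph on $E$. For each $i$, each $e\in B_i$ and each $f\in D(B_i,e)-e$, it has an arc $(e,f)$ of length $a_i(e)-a_i(f)\ge0$.

**Theorem 3.1** ([7]; see [19, Lemmas 3.2 and 3.3]). *In this graph, $E\setminus(B_1\cup B_2)$ is reachable from $B_1\cap B_2$. Suppose that we know the distances from $B_1\cap B_2$, and a shortest path between the two sets that has the fewest arcs. Then, without further queries, we obtain new prices with difference $w$ and optimal bases whose intersection is smaller.*

**Theorem 3.2** ([5]). *Let two initially empty sets undergo $s$ insertions and deletions, and let a cost be defined on pairs with one member from each set. A pair of minimum cost can be maintained using $O(s\log^2s)$ searches, each asking for a cheapest partner of one element in a specified subset of the other set.*

**Lemma 3.1.** *The augmentation of Theorem 3.1 takes $\tilde O(n)$ queries.*

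*Proof.* Multiply each length by $n$ and add one, which breaks ties by the number of arcs. Run Dijkstra's algorithm, using Theorem 3.2 for each $i$ to maintain the best arc from a settled vertex $e$ to an unsettled vertex $f$. The key of this arc is a function of $e$ plus a function of $f$. Give a non-arc the same key plus a large constant. A cheapest partner is then the first exchange partner in a sorted list, or the first entry of the list if there is no exchange partner. So each search takes $O(\log n)$ queries, and there are $O(n)$ updates. □

## 4. Bundles of Bases

In this section $\mathbf N_1,\mathbf N_2$ are any two matroids, stored as in Section 2, on the same set of at most $n$ elements. Let $1\le h\le n$. A **bundle** is a list of $2h$ **members**, consisting of $h$ bases of each matroid. A member keeps its identity when we make an exchange in it. The **load** $x(e)$ is the number of members containing $e$.

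Prices are now pairs $a=(a_1,a_2)$ of integer vectors, and a base of $\mathbf N_i$ is always evaluated with $a_i$. A vector added to a pair is added to both components. A bundle is $a$-optimal if all its members are. To **dualize** is to pass to the dual matroids, the complementary members and the prices $-a$. This preserves optimality and replaces $x$ by $2h-x$.

Define $\kappa:=\lceil5\ln n\rceil$ and $K:=8\lceil h(6+4\ln 2h)\rceil$. Algorithm 1 tries to bring the load down to a given integer vector $u$. It keeps labels $p$ and uses the prices $v:=Ka-p$. An element $e$ is **active** if $x(e)>u(e)$ and $p(e)<H$. Examining every member before each label increase would cost an extra factor $h$, so members are sampled.

**Algorithm 1**

Input: an $a$-optimal bundle, a vector $u$, and a cap $H\in\mathbb Z_{>0}\cup\{\infty\}$.

```
p(e) := 0 and timer(e) := κ for every element e.
while there is an active element do
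   Let e be an active element with minimum p(e).         (a walk starts)
   while e is active do                                  (a trial at e)
      Choose a member B uniformly at random, and let g := g_v(B,e).
      if g > 0 then
         Exchange e in B for a best replacement f.
         timer(e) := max{timer(e), gκ};  e := f.
      else
         timer(e) := timer(e) - 1.
         if timer(e) = 0 then p(e) := p(e) + 1 and timer(e) := κ.
```

Load leaves an element only when it exceeds $u$. Hence
$$p(e)>0\ \Longrightarrow\ x(e)\ge u(e).\tag{4.1}$$

A trial at $e$ is an **$s$-miss** if at least $2h/s$ members have gain at least $s$ at $e$, but the chosen member does not. A call **fails** if, for some $e$ and some integer $1\le s\le2h$, there are $s\kappa$ successive trials at $e$ that are all $s$-misses. (Trials at other elements may occur in between.)

*In the rest of this section and in Section 5.1, we consider only executions in which no call fails.* The probability of failure is bounded in Section 5.2.

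**Lemma 4.1.** *Throughout Algorithm 1, $\sum_Bg_v(B,e)\le K/8$ for every $e$, and the sum is zero if $p(e)=0$.*

*Proof.* By Lemma 2.1, a gain at $e$ increases only when $p(e)$ does, and then by at most one. So every gain at $e$ is at most $p(e)$.

Let $1\le s\le2h$. Suppose that at least $2h/s$ members have gain at least $2s$ at $e$, at a moment when $p(e)=P$. These members had gain at least $s$ throughout the period in which $P-s\le p(e)<P$. Each label value lasts for at least $\kappa$ trials. So this period contains the last $s\kappa$ trials at $e$ up to and including the one that raised the label to $P$. None of them found a gain of at least $s$, since the timer would then have delayed the next increase by $s\kappa$ further trials. Thus the call fails, a contradiction.

Hence fewer than $2h/s$ members have gain at least $2s$. In particular, none has gain at least $4h$. The sum of the gains is therefore at most $2h+2\sum_{s=1}^{2h}2h/s\le K/8$. □

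**Lemma 4.2.** *Let $T$ be the initial value of $\sum_e(x(e)-u(e))^+$. Suppose that $\Phi\ge1$ and*
$$\sum_ep(e)\,(x(e)-u(e)+1)\le\Phi$$
*at all times. Then Algorithm 1 stops after $O(\kappa\Phi\log(T+2))$ trials.*

*Proof.* By (4.1), $\|p\|_1\le\Phi$. Initially place $(x(e)-u(e))^+$ waiting tokens at each $e$, and let each walk take one token from its starting element. Between walks, an element with label below $H$ has exactly $(x(e)-u(e))^+$ waiting tokens. No element ever has more. During a trial at $e$, the number of tokens waiting there is $x(e)-u(e)-1$.

The labels of the waiting tokens sum to at most $\Phi$. So a walk that starts while $j$ tokens are waiting takes a token of label at most $\Phi/j$. Including the tokens not yet taken, the total number of label increases experienced by waiting tokens is $O(\Phi\log(T+2))$.

Consider
$$\Psi:=K\sum_Ba(B)-\sum_ep(e)(x(e)-u(e)).$$
By (4.1) and the optimality of the initial bundle, $\Psi$ never exceeds its initial value. An exchange of gain $g$ increases $\Psi$ by $g$. A label increase at $e$ decreases it by one plus the number of tokens waiting at $e$. Hence the total gain $G$ of all exchanges is $O(\Phi\log(T+2))$.

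At most $G$ trials make an exchange, and every other trial decreases a timer. A walk at an active element of label $0$ stays there until the label is $1$, so at most $\|p\|_1+1$ timers are used. Their initial values and later increases total at most $\kappa(2\|p\|_1+1+G)$. □

The next lemma handles a sparse weight vector at a cost proportional to the size of its support.

**Lemma 4.3.** *Let a bundle and an integer vector $c$ be given, where $c$ has at most $t$ nonzero entries and $\|c\|_\infty<2^\beta$. With $\tilde O(\beta h^2t)$ queries we can find prices $a$ with $a_1-a_2=c$ and an $a$-optimal bundle. The load changes by $O(\beta\log n)$ in the $\ell_\infty$-norm and by $O(\beta ht)$ in the $\ell_1$-norm.*

*Proof.* Start with $a=0$. For each of the $\beta$ binary digits, from the most significant one, double $a$ and add the signed digit vector of $c$ to $a_1$. We show how to restore optimality after one such addition, without changing $a_1-a_2$.

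Let $\mathcal B^0$ be the bundle before the addition, and let $x^0$ be its load. Let $\varphi(a)$ be the total price of an $a$-optimal bundle minus that of $\mathcal B^0$. After the addition, $\varphi(a)\le ht$. We restore optimality by at most $ht$ exchanges, changing one price at a time as in Lemma 2.2.

Next we perform rounds $j=0,1,\dots$. Let
$$T_j:=\sum_e(|x(e)-x^0(e)|-j)^+$$
be evaluated at the start of round $j$. Thus $T_0\le2ht$, and we stop when $T_j=0$. Dualizing preserves $\varphi$, so we may assume that the elements with $x>x^0$ contribute at least half of $T_j$.

Run Algorithm 1 with $u=x^0+j+1$ and $H=\infty$. Its exchanges do not increase $\sum_e(x(e)-x^0(e)-j)^+$. By (4.1), at most $T_j$ elements have a positive label. So the gains sum to at most $KT_j/8$ by Lemma 4.1. With $\mathcal B$ denoting the current bundle, (2.1) gives
$$\langle p,x-x^0\rangle=K\bigl(a(\mathcal B)-a(\mathcal B^0)\bigr)+v(\mathcal B^0)-v(\mathcal B)\le K\varphi(a)+KT_j/8.\tag{4.2}$$
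Since $x-u+1\le x-x^0$, the right-hand side can serve as $\Phi$ in Lemma 4.2.

When the call ends, put $q:=\lfloor(p+\theta)/K\rfloor$ for $\theta\in\{0,\dots,K-1\}$. Then $a-q=\lceil(v-\theta)/K\rceil$ is a nondecreasing function of $v$, and its average over $\theta$ is $v/K$. Best replacements therefore remain best, and the average of $g_{a-q}(B,e)$ is $g_v(B,e)/K$. Compute the best replacements at all elements with a positive label, and choose $\theta$ so that the gains for $a-q$ sum to at most $T_j/8$. By (2.1) and (4.1),
$$\varphi(a-q)\le T_j/8+a(\mathcal B)-a(\mathcal B^0)-\langle q,x-x^0\rangle\le\varphi(a)+T_j/8.$$
Replace $a$ by $a-q$ and repair the members, using at most $T_j/8$ exchanges. This ends the round.

Before the repair we had $x\le x^0+j+1$, and no shortfall below $x^0$ had grown. Thus $T_{j+1}\le T_j/2+T_j/4$. It follows that there are $O(\log n)$ rounds, that $\sum_jT_j\le8ht$, and that $\varphi\le2ht$ throughout. By (4.2) and Lemma 4.2, a round takes $\tilde O(Kht+hT_j)=\tilde O(h^2t)$ queries.

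At the end, $\|x-x^0\|_\infty=O(\log n)$. Algorithm 1 never increases $\|x-x^0\|_1$, so this norm is at most $T_0+\sum_jT_j/4\le4ht$. □

When there are no prices, excess load can be spread out, except on a set that is cheap to separate.

**Lemma 4.4.** *Let a bundle with load $x$ and a vector $u$ be given, and suppose that $S:=\sum_e(x(e)-u(e)+1)^+$ is polynomially bounded in $n$. With $\tilde O(hS)$ queries we can find a set $Y$ and change the bundle in two parts.*

1. *Each exchange of the first part takes load from an element whose load exceeds $u$. The resulting load $\hat x$ satisfies $\hat x\le u$ outside $Y$, and $u\le\hat x\le\max\{x,u\}+1$ on $Y$.*
2. *The second part has at most $|Y|/4$ exchanges and makes the bundle $(-\mathbf 1_Y)$-optimal.*

*Proof.* The first part is Algorithm 1 with $a=0$ and $H=K\lceil\log_2n\rceil+1$. The sum defining $S$ never increases, so Lemma 4.2 applies with $\Phi=HS$. As in the proof of that lemma, an element with label below $H$ has load at most $\max\{x,u\}+1$. Exchanges move load to smaller labels, so the load of an element no longer changes once its label is $H$.

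Let $Y_\theta:=\{e\mid p(e)\ge\theta\}$. If $Y_H=\emptyset$, take $Y=\emptyset$. Otherwise some $\theta_0\in\{1,K+1,\dots,H-K\}$ satisfies $|Y_{\theta_0}|\le2|Y_{\theta_0+K}|$.

A pair $(B,e)$ has positive gain for $-\mathbf 1_{Y_\theta}$ exactly when $p(e)-g_v(B,e)<\theta\le p(e)$. By Lemma 4.1, for some $\theta\in\{\theta_0+1,\dots,\theta_0+K\}$ there are at most $|Y_{\theta_0}|/8\le|Y_\theta|/4$ such pairs. Take $Y=Y_\theta$ and repair the members. The bounds on $\hat x$ follow from $Y_H\subseteq Y\subseteq Y_1$ and (4.1). Since $|Y_1|\le S$, choosing $\theta$ and repairing take $\tilde O(hS)$ queries. □

The last lemma of this section concerns a single matroid. It allows us to truncate a large change of prices.

**Lemma 4.5.** *Let $B$ be $a$-optimal, let $B'$ be $a'$-optimal, and let $U>0$. Suppose that the ground set is partitioned into $Z^+,Z^0,Z^-$, on which $a'-a>U$, $|a'-a|\le U$ and $a'-a<-U$, respectively. Let $a''$ equal $a+U$, $a'$ and $a-U$ on these parts, and suppose that it takes no value on two different parts.*

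*With $O(|Z^+\cup Z^-|\log n)$ queries we can find an $a''$-optimal base whose symmetric difference with $(B'\cap Z^0)\cup(B\setminus Z^0)$ has size at most*
$$(|B'\cap Z^+|-|B\cap Z^+|)+(|B\cap Z^-|-|B'\cap Z^-|).\tag{4.3}$$

*Proof.* The matroid of $a''$-optimal bases is a direct sum over the three parts. So we may choose a base of each part separately. Let $s^+$ and $s^-$ be the ranks of $Z^+$ and $Z^-$ in this matroid.

The vector $a''-U$ arises from $a$ by lowering prices outside $Z^+$. By Lemma 2.2, $B\cap Z^+$ extends to a base of the part $Z^+$. Similarly, $B\cap Z^-$ contains a base of the part $Z^-$. We find these two bases greedily. They require $s^+-|B\cap Z^+|$ and $|B\cap Z^-|-s^-$ changes.

For $Z^0$, apply Lemma 2.2 to $B'$ twice. First lower the prices on $Z^+$ to $a''$, obtaining a base $\bar B$. Then raise the prices on $Z^-$ to $a''$. We have $|\bar B\cap Z^+|\ge s^+$ and $|\bar B\cap Z^-|\ge|B'\cap Z^-|$. So the first update adds at most $|B'\cap Z^+|-s^+$ elements of $Z^0$, and the second removes at most $s^--|B'\cap Z^-|$. The four bounds sum to (4.3). □

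## 5. Main Results

We return to the matroids $\mathbf N_1,\mathbf N_2$ and the weights $w$ of Section 3. The following theorem is proved in Section 5.1 and turned into an exact algorithm in Section 5.2.

**Theorem 5.1.** *Let $1\le h\le n$. There is an algorithm that, provided no call of Algorithm 1 fails, uses $\tilde O(nh^2)$ queries and finds prices with $a_1-a_2=w$ and $a_i$-optimal bases $B_i$ of $\mathbf N_i$ such that $|B_1\cap B_2|=\tilde O(n/h)$.*

### 5.1. Proof of Theorem 5.1

A **$\Delta$-solution** consists of integer prices $a$ with $\|w-a_1+a_2\|_\infty<\Delta$ and an $a$-optimal bundle. In a $1$-solution we have $a_1-a_2=w$.

Let $Q:=26n^2$, and let $L$ be the least integer with $n<(8/7)^L$. Choose a multiple $\Lambda=O(\log^3n)$ of $3$ so large that $2^{\Lambda/3}>2\Lambda n$, and that Lemma 4.3 changes every load by less than $\Lambda$ whenever $\|c\|_\infty<Q^{L+2}$.

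We define a recursive procedure $\mathrm{Refine}(\ell)$ for $\ell\le L$. Its input is a pair of matroids on a set $F$ of $m<(8/7)^\ell$ elements, a power $\Delta$ of $Q$, and a $\Delta$-solution. It sets $R:=F$ and $y:=0\in\mathbb Z^F$, and it splits each matroid at jumps larger than $2Q^\ell\Delta$. The vector $y$ will record most of the changes of load.

While $\Delta>1$ and $R\ne\emptyset$, the procedure executes the following **stage** on $R$. Let $a$ and $\mathcal B$ be the prices and the bundle at the start of the stage, and put $\tau:=Q^{\ell-1}\Delta$.

**Step 1 (reduce the weights).** Let $\Gamma$ be the bipartite multigraph whose vertices are the classes of the two matroids on $R$, and in which each $e\in R$ joins its two classes. For a spanning forest of $\Gamma$, choose integer vectors $\pi_1,\pi_2$ such that $\pi_i$ is constant on each class of the $i$th matroid and $w=\pi_1-\pi_2$ on the forest. Let $c$ be
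$$\frac{w-\pi_1+\pi_2}{\Delta/Q}$$
rounded toward zero. Among the forests of Theorem 2.1, use one that minimizes the number $t$ of nonzero entries of $c$.

**Step 2 (spread the load).** For $0\le j\le\Lambda/3$, let
$$S_j:=\sum_{e\in R}(|y(e)|-\Lambda+j)^+.$$
If $S_j<2^j$ for all $j$, put $Y^-:=Y^+:=\emptyset$. Otherwise take the largest $j$ with $S_j\ge2^j$ and do the following.

- Apply Lemma 4.4 with $u=x-y+\Lambda-j$, and call the resulting set $Y^-$. Restrict the matroids and the members to $R\setminus Y^-$.
- Apply the dualized Lemma 4.4 with the lower bound $x-y-\Lambda+j$ on the load, and call the resulting set $Y^+$. Contract $Y^+$.

Here $x$ and $y$ are the values current at each application. The load changes of the first part of Lemma 4.4 are added to $y$, and those of the second part are not. The second parts ensure that the members induce bases of the resulting minors on $R':=R\setminus(Y^+\cup Y^-)$. These minors are used only in Steps 2 and 3.

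**Step 3 (solve).** Apply Lemma 4.3 to $c$ on $R'$, and add the load changes to $y$. Let $b$ be the resulting prices. On $R'$, define $a':=\pi+(\Delta/Q)b+\xi$, where the integer $\xi$ makes $0$ a median of $a'_1-a_1$ on $R'$. On $Y^\pm$, define $a':=\pm\Omega$, where $\Omega$ exceeds both $\|a\|_\infty+Q\tau$ and all absolute values of $a'$ on $R'$.

Restore to each member its elements in $Y^+\cup Y^-$. The resulting bundle $\mathcal B'$ is $a'$-optimal in the matroids on $R$, since $\pi$ is constant on classes and the minors were taken in the order of the prices.

**Step 4 (truncate).** Choose $U\in\{5\tau,10\tau,\dots,5(4n^2+1)\tau\}$ at distance more than $2\tau$ from all the numbers
$$|a_i(e)-a'_i(f)|\quad\text{and}\quad|a_i(e)-a_i(f)|/2\qquad(e,f\in R;\ i=1,2).\tag{5.1}$$
There are at most $4n^2$ such numbers, and each excludes at most one candidate. Note that $U\le(Q-1)\tau$.

Let $Z^+$ and $Z^-$ be the subsets of $R$ on which $a'_1-a_1>U$ and $a'_1-a_1<-U$, and let $Z^0$ be the rest of $R$. Apply Lemma 4.5 to corresponding members of $\mathcal B$ and $\mathcal B'$. The prices $a''$ and the resulting bundle become the current ones.

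**Step 5 (recurse).** Split both matroids at jumps larger than $2\tau$. Call $\mathrm{Refine}(\ell-1)$ with the same $\Delta$ on each nonempty set among $Z^+,Z^-$. Put $R:=Z^0$ and $\Delta:=\Delta/Q$.

After the last stage, the procedure combines the prices and members on $R$ with those returned by the recursive calls.

We first verify that these steps are well defined. The **value** of a cycle of $\Gamma$ is the absolute value of the alternating sum of $w$ along it.

**Lemma 5.1.** *Statements (i) and (ii) hold before and after each stage, and (iii) and (iv) hold in each stage.*

(i) *We have a $\Delta$-solution on $R$, and no class in $R$ has a jump larger than $2Q^\ell\Delta$.*

(ii) *We have $y(F)=0$, $|y|\le2\Lambda$ on $F$, and $|y|<2\Lambda$ on $R$.*

(iii) *Every cycle of $\Gamma$ has value less than $Q^{\ell+1}\Delta$.*

(iv) *Lemma 4.5 applies in Step 4. After the splitting in Step 5, each of $Z^+,Z^0,Z^-$ is a union of classes of both matroids. Each of $Z^+,Z^-$ carries a $\Delta$-solution and has at most $7m/8$ elements.*

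*Proof.* Statements (i) and (ii) hold initially. Assume that they hold at the start of a stage.

Prices within a class differ by at most $2(n-1)Q^\ell\Delta$. Consecutive edges of a cycle share a class, so its value is at most $n(2(n-1)Q^\ell\Delta+\Delta)<Q^{\ell+1}\Delta$. This is (iii). For an edge outside the forest, $|w-\pi_1+\pi_2|$ is the value of its fundamental cycle. Hence $\|c\|_\infty<Q^{\ell+2}$.

By Lemma 4.4, after Step 2 we have $|y|\le\Lambda$ on $R'$. We also have $2\Lambda/3\le y\le2\Lambda$ on $Y^-$, and the same bounds for $-y$ on $Y^+$. Step 3 changes $y$ only on $R'$, and by less than $\Lambda$. Exchanges preserve $y(F)$. The choice of $\Omega$ gives $Y^\pm\subseteq Z^\pm$, so $Z^0\subseteq R'$. Thus (ii) is maintained.

For $Y\in\{Y^+,Y^-\}$, the equation $y(F)=0$ gives $(2\Lambda/3)|Y|\le2\Lambda(m-|Y|)$. Hence $|Y|\le3m/4$. By the choice of the median,
$$|Z^\pm|\le|Y^\pm|+(m-|Y^\pm|)/2\le7m/8.$$

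On $R'$ we have $|w-a'_1+a'_2|<\Delta/Q$. So $a'_1-a_1$ and $a'_2-a_2$ differ there by less than $2\Delta\le2\tau$. By (5.1) with $e=f$, and by the choice of $\Omega$, they define the same three parts of $R$. By (5.1) again, values of $a''_i$ on different parts differ by more than $2\tau$. Thus Lemma 4.5 applies, and Step 5 separates the parts.

On $Z^\pm$ we have $a''_1-a''_2=a_1-a_2$, which completes (iv). On $Z^0$ we have $a''=a'$. Together with $2\tau=2Q^\ell(\Delta/Q)$, this gives (i) after the stage. □

**Lemma 5.2.** *$\mathrm{Refine}(\ell)$ returns a $1$-solution for its input matroids. Each price changes by at most $Q^\ell\Delta$, and the load changes by at most $7\ell\Lambda m$ in the $\ell_1$-norm.*

*Proof.* We use induction on $\ell$. If $\ell=0$, then $F$ is empty.

We claim that the final prices differ from those at the start of a stage by at most $Q\tau$, and from those after its Step 4 by at most $\tau$. We argue backward over the stages. The second bound holds on $Z^\pm$ by the induction on $\ell$. On $Z^0$ it is the first bound for the next stage, and it is trivial if there is no next stage. The first bound follows because $|a''-a|\le U\le(Q-1)\tau$.

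Therefore every jump at which we split, initially or in Step 5, still strictly separates the final prices of its two sides. The returned members are optimal in the split matroids. Undoing the splits in reverse order shows that they are optimal in the input matroids.

It remains to bound the load. Fix a stage, let $\zeta:=|Z^+\cup Z^-|$, and let $x,x'$ be the loads of $\mathcal B,\mathcal B'$. The vector $x'-x$ is the change in $y$ plus an unrecorded change. The latter has $\ell_1$-norm at most $\zeta/2$ by Lemma 4.4. So the sum of (4.3) over all members is
$$(x'-x)(Z^+)-(x'-x)(Z^-)\le4\Lambda\zeta+\zeta/2.\tag{5.2}$$

Consider an element when it is passed to a recursive call, or when the loop ends. Its load change is the sum of three terms: unrecorded changes, changes counted in (5.2), and one value of $y$. This is the value at the start of its last stage if it leaves $R$, and the final value otherwise. Since $\sum\zeta\le m$, these changes total at most
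$$2\Lambda m+(4\Lambda+1)m\le7\Lambda m.$$
The recursive calls have disjoint ground sets and add at most $7(\ell-1)\Lambda m$. □

The next lemma is the reason why the number of queries does not depend on the number of stages.

**Lemma 5.3.** *The sum of $t$ over the stages of one call is $\tilde O(m)$.*

*Proof.* Call $e\in R$ **stable** at stage $s$ if the following three conditions hold.

- Stage $s+\ell+2$ of this call is executed.
- The element $e$ still lies in $R$ at the start of that stage.
- Each of its two classes then has more than half the size that it had at stage $s$.

Classes are only refined. So two stable elements that share a class at stage $s$ still share a class at stage $s+\ell+2$. A cycle of stable elements is therefore also a cycle at the later stage. By Lemma 5.1(iii) for that stage, its value is less than
$$Q^{\ell+1}\cdot\Delta/Q^{\ell+2}=\Delta/Q.$$

It follows that, for every spanning forest at stage $s$, we have $c(e)\ne0$ only if $e$ has a fundamental cycle containing an unstable element. Averaging over the forests of Theorem 2.1 shows that the minimum $t$ is at most $\tilde O(1)$ times the number of unstable elements.

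Among the stages in one residue class modulo $\ell+2$, an element is unstable at most $2\log_2n+1$ times. Indeed, each occurrence except possibly the last halves one of its classes. Hence each element is unstable $O(\ell\log n)$ times in total. □

**Lemma 5.4.** *$\mathrm{Refine}(\ell)$ uses $\tilde O(h^2m)$ queries, including its recursive calls.*

*Proof.* The recursion has depth $O(\log n)$, and calls at the same depth have disjoint ground sets. So it suffices to count the queries of one call without its recursive calls.

Step 1 and the splitting use no queries. By Lemmas 4.3 and 5.3, all executions of Step 3 use $\tilde O(h^2m)$ queries, and the $\ell_1$-norms of their changes to $y$ sum to $\tilde O(hm)$. Step 4 uses $\tilde O(h|Z^+\cup Z^-|)$ queries, which sums to $\tilde O(hm)$.

Suppose that Step 2 chooses $j$. Since $S_{\Lambda/3}\le2\Lambda n<2^{\Lambda/3}$, we have $j<\Lambda/3$ and $S_{j+1}<2^{j+1}$. Each recorded exchange of this step reduces $|y|$ at an element where $|y|>\Lambda-j$. So it does not increase $S_i$ for any $i>j$. In both applications of Lemma 4.4 we therefore have $S<2^{j+1}$, and the step uses $\tilde O(h2^j)$ queries. Afterward, the sums $S_i$ with $i\le j$, taken over $R'$, are zero.

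Thus, counting $Y^+\cup Y^-$ as removed at the end of Step 2, only Step 3 can increase a sum $S_j$, and its total increase is $\tilde O(hm)$. Each time $j$ is chosen, $S_j$ drops by at least $2^j$. Summing over the $\tilde O(1)$ values of $j$, all executions of Step 2 use $\tilde O(h^2m)$ queries. □

*Proof of Theorem 5.1.* Take $h$ copies of the known common base and $h$ copies of its complement. This bundle has load $h$ everywhere. With zero prices it is a $\Delta$-solution for the least power $\Delta$ of $Q$ exceeding $\|w\|_\infty$. By Lemmas 5.2 and 5.4, $\mathrm{Refine}(L)$ uses $\tilde O(nh^2)$ queries and returns a $1$-solution whose load $x^*$ satisfies
$$\|x^*-h\mathbf 1\|_1=\tilde O(n).$$

Split both matroids at all positive jumps, so that their bases are exactly the optimal bases. Take one member of each matroid, and regard the two as a bundle with parameter $1$ in place of $h$. Run Algorithm 1 on this bundle with zero prices, $u=\mathbf 1$ and $H=h$. Lemma 4.2 applies with $\Phi=2hn$, so this takes $\tilde O(hn)$ queries.

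Let $B_1,B_2$ be the resulting bases, and let $x$ be their load. By Lemma 4.1 and (2.1), $p(B_i)\le p(B)+O(n)$ for every base $B$ of the $i$th split matroid. Averaging over the bundle returned by $\mathrm{Refine}(L)$ gives $\langle p,x\rangle\le\langle p,x^*\rangle/h+O(n)$.

Elements of load $2$ have label $h$, elements of load $0$ have label $0$, and no label exceeds $h$. Therefore
$$h\,|B_1\cap B_2|=\langle p,x-\mathbf 1\rangle\le\|x^*-h\mathbf 1\|_1+O(n)=\tilde O(n).\qquad\square$$

### 5.2. Algorithm and its query complexity

**Algorithm 2**

Input: rank oracles of $\mathbf M_1,\mathbf M_2$, and integer weights $w$.
Output: a maximum-weight common independent set.

```
Construct N_1, N_2 as in Section 3, and set h := ⌈n^(1/3)⌉.
Find prices and bases B_1, B_2 by Theorem 5.1.
while B_1 ∩ B_2 ≠ ∅ do
   Update the prices and the bases by Lemma 3.1.
end while
return B_1 without the elements added in Section 3
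```

**Theorem 5.2.** *There is a randomized algorithm that uses $\tilde O(n^{5/3})$ rank queries and, with probability at least $1-1/n$, finds a maximum-weight common independent set for arbitrary integer weights. In particular, this holds for the $k$-priority problem for every $k$. The query bound depends on neither the weights nor $k$, and the remaining computation takes time polynomial in the input size.*

*Proof.* Consider an execution of Algorithm 2 without failure. Its output is optimal by Section 3. By Theorem 5.1 and Lemma 3.1, the number of queries is
$$\tilde O(nh^2)+\tilde O(n/h)\cdot\tilde O(n)=\tilde O(n^{5/3}).$$
The same estimates bound the number of trials, which is thus less than $n^2$. There are $O(n\log n)$ calls of Refine, each with $O(\log(\|w\|_\infty+2))$ stages, and all numbers have polynomial length. So the running time is polynomial. We abort any execution that exceeds these bounds or cannot carry out a step.

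We now bound the probability of failure. Any initial part of an execution that has not failed can be completed without failure, by always choosing a member of maximum gain from then on. So the first failure, if there is one, occurs within the first $n^2$ trials.

Conditioned on the past, a trial is an $s$-miss with probability at most $1-1/s$. Hence a given trial begins a sequence of $s\kappa$ successive $s$-misses at its element with probability at most $(1-1/s)^{s\kappa}\le n^{-5}$. A union bound over $n^2$ trials and at most $2n$ values of $s$ gives a failure probability of at most $2/n^2\le1/n$.

The statement on the $k$-priority problem follows from (3.1). □

## 6. Concluding Remarks

We have shown that, with randomization, matroid intersection with any number of priority sets, or with arbitrary integer weights, needs only $\tilde O(n^{5/3})$ rank queries. When $r$ is small, Lemma 3.1 alone gives a better, deterministic bound of $\tilde O(nr)$. For this, start from $a_1=w$, $a_2=0$ and greedy bases, whose intersection has at most $r$ elements.

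Three questions remain open. Can the exponent $5/3$ be lowered to $3/2$, as in the unweighted algorithm of [2]? Can the sampling in Algorithm 1, which is our only use of randomness, be avoided? Is a subquadratic bound independent of $k$ possible with independence queries? Our method does not directly give the last of these, because it searches for best replacements in both a matroid and its dual.
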